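# An exact penalty proof of the concentration of solutions to convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Louart (2020) showed that the minimizer $Y$ of a strongly convex objective depending on a concentrated random matrix $X$ is concentrated jointly with $X$. We prove this theorem with one formula. Every Lipschitz observation of $(X,Y)$ is almost surely an infimum, over a fixed ball, of functions that are Lipschitz in $X$ by hypothesis. The proof needs no iteration, no comparison of two minimizers, and no extension or conditioning step. It gives explicit constants and applies to any concentration function. The same formula handles contractive fixed point equations and ridge-regularized empirical risk minimization.

**Contents.** Introduction · 1. Main results · 2. Concentration of measure framework · 3. Concentration of minimizers and fixed points · 4. Fixed point equation built on data $x_1,\dots,x_n$

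## Introduction

Logistic regression, robust regression and many other learning methods return the minimizer $Y$ of an objective built from a data matrix $X=(x_1,\dots,x_n)\in\mathcal M_{p,n}$. A typical objective is

$$\Phi_X(y)=\frac1n\sum_{i=1}^n h_i(x_i^Ty)+\frac\kappa2\|y\|^2,\qquad y\in\mathbb R^p. \tag{1}$$

High-dimensional analyses of these methods, such as that of El Karoui et al. (2013), rely on $Y$ fluctuating little. Louart (2020) derives this property for general strongly convex objectives from the concentration of Lipschitz functions of $X$. The model for this hypothesis is a standard Gaussian vector $Z$. In any dimension and for every 1-Lipschitz $g$, it satisfies (Ledoux, 2001)

$$\mathbb P\big(|g(Z)-\mathbb E[g(Z)]|\ge t\big)\le 2e^{-t^2/2}. \tag{2}$$

The original proof turns the minimization into a contractive fixed point equation. It then studies iterates of the contraction, introduces the fixed point of an expected iterate, controls a norm with nets, and upgrades linear concentration to Lipschitz concentration.

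A much shorter route goes through the classical Lipschitz stability of strongly monotone problems (Dafermos, 1988; Bonnans and Shapiro, 2000). It was followed by van de Geer and Wainwright (2017) for regularized least squares. The closest work is Yaakoubi et al. (2026, Lemma B.1 and Proposition B.2), which follows it for objectives such as (1). This is the simplest earlier route we know. Transposed to Louart's theorem, it has three steps.

1. Bound the distance to the minimizer by the norm of the gradient. This places $Y$ in a deterministic ball $\mathcal B$.
2. Compare the minimizers of two data matrices. This shows that the solution map is Lipschitz on the set of matrices whose minimizer lies in $\mathcal B$.
3. Pass from that set to the whole space, where the concentration hypothesis is stated, for instance by the extension theorem of McShane (1934).

We keep the first step and remove the other two. The first step already gives, for every 1-Lipschitz $f$,

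$$f(Y)=\inf_{y\in\mathcal B}\Big\{f(y)+\frac1\kappa\|\nabla\Phi_X(y)\|\Big\}.$$

The right-hand side no longer mentions the minimizer. It is defined for every data matrix, and it is Lipschitz in that matrix because each term of the infimum is.

The ingredients are known. The first step is standard (see, for example, Louart, 2026, Lemma 3.5). The identity is a case of exact penalization (Clarke, 1983), with an error bound as the penalty, as in Ye et al. (1997). Producing a Lipschitz function as an infimum is McShane's idea. Our contribution is the observation that this identity alone transfers concentration from $X$ to $(X,Y)$.

## 1. Main results

### 1.1. Theoretical results

We write $\mathcal B(y_0,r)$ for the closed ball of center $y_0$ and radius $r$. The space $\mathbb R^p$ carries the Euclidean norm and $\mathcal M_{p,n}$ the Frobenius norm. Products carry the sum norm $\|(M,y)\|=\|M\|+\|y\|$. A function that is 1-Lipschitz for the maximum norm or the Euclidean product norm is also 1-Lipschitz for the sum norm, so those conventions are covered.

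**Theorem 1.** *Let $X$ be a random vector in a normed space $\mathcal X$. For each $M\in\mathcal X$, let $\Phi_M:\mathbb R^p\to\mathbb R$ be twice differentiable. Suppose that there are a deterministic $y_0\in\mathbb R^p$, numbers $\kappa,L>0$ and $\delta\ge0$, and a function $\alpha$ such that:*

- *(i) almost surely, $\nabla^2\Phi_X(y)\ge\kappa I_p$ for all $y\in\mathbb R^p$;*
- *(ii) almost surely, $\|\nabla\Phi_X(y_0)\|\le\delta$;*
- *(iii) for each $y\in\mathcal B(y_0,\delta/\kappa)$, the map $M\mapsto\nabla\Phi_M(y)$ is $L$-Lipschitz;*
- *(iv) for every 1-Lipschitz $g:\mathcal X\to\mathbb R$, the variable $g(X)$ is integrable and $\mathbb P(|g(X)-\mathbb E[g(X)]|\ge t)\le\alpha(t)$ for all $t>0$.*

*Then $\Phi_X$ almost surely has a unique minimizer $Y$. For all $\sigma\ge0$, all $t>0$ and every 1-Lipschitz $f:\mathcal X\times\mathbb R^p\to\mathbb R$,*

$$\mathbb P\Big(\Big|f\big(\tfrac\sigma\kappa X,Y\big)-\mathbb E\big[f\big(\tfrac\sigma\kappa X,Y\big)\big]\Big|\ge t\Big)\le\alpha\Big(\frac{\kappa t}{\sigma+L}\Big). \tag{3}$$

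Louart's Theorem 1 is the case $\mathcal X=\mathcal M_{p,n}$, $\alpha(t)=C_1e^{-ct^2}$, $L=C_3/\sqrt n$ and $\sigma\le C_4/\sqrt n$. The right-hand side of (3) is then at most

$$C_1\exp\Big(-\frac{c\,n\kappa^2t^2}{(C_3+C_4)^2}\Big). \tag{4}$$

Three of the original hypotheses are not needed: the condition $p\le O(n)$, the upper bound on the Hessian, and the bound on $\sigma\|X\|$.

**Remark 1 (the printed statement).** Louart's Theorem 1 is printed with the exponent $-c'n(t/\kappa)^2$ and with no relation between $\sigma$ and $n$. The version proved in the body of that paper, Corollary 2, has $L=O(\sigma)$ and fluctuations of order $\sigma/\kappa$, in agreement with (3) and (4). If $\kappa$ is bounded below by a constant $\kappa_0>0$, then (4) also implies the printed bound, since $\kappa^2\ge\kappa_0^4/\kappa^2$.

Without these restrictions on $\sigma$ and $\kappa$, the printed bound is false. Take $p=1$, $y_0=0$ and $X=(\xi,0,\dots,0)$ with $\xi$ uniform on $[-1,1]$. Let $\Phi_M(y)=\frac\kappa2y^2-M_1y/\sqrt n$, so that $Y=\xi/(\kappa\sqrt n)$. All the printed hypotheses hold when $\sigma\le1$. However, $Y=\xi$ when $\kappa=\sigma=1/\sqrt n$, and the first entry of $\frac\sigma\kappa X$ is $\xi$ when $\kappa=\sigma=1$. In neither case do the fluctuations shrink with $n$.

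Finally, the original defines $\delta$ as a bounded random variable dominating $\|\nabla\Phi_X(y_0)\|$. To match this reading, take our $\delta$ to be its essential supremum. Hypothesis (iii) passes to the limiting closed ball by continuity in $y$.

The main application in Louart (2020) concerns the objective (1). The same method gives it in the following form.

**Corollary 1.** *Let $\kappa,a,b,K,C,c>0$ be constants and let $p\le O(n)$. Suppose that the functions $h_i$ are twice differentiable, with $|h_i'|\le a$ and $0\le h_i''\le b$. Suppose that $X\in\mathcal M_{p,n}$ satisfies (iv) with $\alpha(t)=Ce^{-ct^2}$, and that $\max_i\|\mathbb E[x_i]\|\le K$. Let $Y$ minimize (1). There are constants $C',c'>0$ such that, for every 1-Lipschitz $f:\mathbb R^p\to\mathbb R$ and all $t>0$,*

$$\mathbb P\big(|f(Y)-\mathbb E[f(Y)]|\ge t\big)\le C'e^{-c'nt^2}.$$

Louart's Corollary 1 also assumes a bounded third derivative and has a second term $C'e^{-c'nt^{2/3}}$. The purely Gaussian tail is not new. Yaakoubi et al. (2026, Section 2) obtain it for i.i.d. samples and more general losses and regularizers.

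### 1.2. Application to logistic regression

Let $x_1,\dots,x_n\sim\mathcal N(m,\Sigma)$ be independent samples, each already multiplied by its label. Assume that $p\le O(n)$ and that $\|m\|$ and the spectral norm of $\Sigma$ are bounded. Then $X$ is an $O(1)$-Lipschitz image of a standard Gaussian matrix, so (2) gives (iv). The loss $h_i(t)=\log(1+e^{-t})$ satisfies the hypotheses of Corollary 1 with $a=1$ and $b=1/4$. For every fixed $\kappa>0$, the 1-Lipschitz observations of the learned vector therefore have Gaussian tails at scale $1/\sqrt n$.

Section 2 fixes notation. Section 3.1 contains the whole proof of Theorem 1. The remaining sections derive the variants and Corollary 1, and Theorem 1 does not depend on them. We do not address the leave-one-out estimates of Louart (2020).

## 2. Concentration of measure framework

**Definition 1.** Let $Z$ be a random vector in a normed or seminormed space. Following Louart (2020), we write $Z\propto\mathcal E_q(\theta)$ if $Z$ satisfies (iv) with $\alpha(t)=Ce^{-c(t/\theta)^q}$, where $C,c>0$ do not depend on the dimensions. We omit $\theta$ when it equals 1.

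By rescaling, (iv) gives the bound $\alpha(t/\lambda)$ for $\lambda$-Lipschitz functions. We need one other elementary fact.

**Lemma 1.** *If the real functions $g_y$, $y\in\mathcal B$, are $\lambda$-Lipschitz and $g=\inf_{y\in\mathcal B}g_y$ is finite, then $g$ is $\lambda$-Lipschitz.*

*Proof.* Take the infimum over $y$ in $g_y(M)\le g_y(M')+\lambda\|M-M'\|$, then exchange $M$ and $M'$. ∎

Probability spaces are complete, and solutions of random equations are understood to be measurable. In Theorem 1, measurability follows from (6) below. For the objective (1), it follows from (5), which shows that the minimizer is continuous in the data.

## 3. Concentration of minimizers and fixed points

### 3.1. Bounded gradient at $y_0$: proof of Theorem 1

Fix a realization of $X$ satisfying (i) and (ii). By (i) and Taylor's formula, $\Phi_X$ tends to $+\infty$ at infinity. It therefore has a minimizer $Y$, and $\nabla\Phi_X(Y)=0$. For any $y\in\mathbb R^p$, the mean value theorem on the segment $[Y,y]$ gives $\kappa\|y-Y\|^2\le\langle\nabla\Phi_X(y),y-Y\rangle$. By Cauchy–Schwarz,

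$$\|y-Y\|\le\frac1\kappa\|\nabla\Phi_X(y)\|. \tag{5}$$

In particular the minimizer is unique. Taking $y=y_0$ shows that $Y\in\mathcal B\equiv\mathcal B(y_0,\delta/\kappa)$.

Define a deterministic function on $\mathcal X$ by

$$g(M)\equiv\inf_{y\in\mathcal B}\Big\{f\big(\tfrac\sigma\kappa M,y\big)+\frac1\kappa\|\nabla\Phi_M(y)\|\Big\}.$$

It is finite because $\mathcal B$ is bounded and $f$ is Lipschitz. By (iii) and Lemma 1, it is $(\sigma+L)/\kappa$-Lipschitz.

At $M=X$, inequality (5) shows that each term of the infimum is at least

$$f\big(\tfrac\sigma\kappa X,y\big)+\|y-Y\|\ \ge\ f\big(\tfrac\sigma\kappa X,Y\big),$$

and the term $y=Y$ attains this value. Hence

$$f\big(\tfrac\sigma\kappa X,Y\big)=g(X)\quad\text{almost surely.} \tag{6}$$

Applying (iv) to $g$ gives (3). ∎

### 3.2. When the gradient at $y_0$ is bounded only in expectation

Convexity entered the proof only through (5). Any residual that controls the distance to the solution can replace the norm of the gradient. Hypothesis (ii) can also be weakened, because the same function $g$ still approximates the observation.

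**Proposition 1.** *Let $X\propto\mathcal E_q$ in a seminormed space $\mathcal X$, and let $Y$ be a random vector in a normed space $E$. Let $y_0\in E$, $r\ge0$, $\lambda>0$ and $R:\mathcal X\times E\to[0,\infty)$ satisfy:*

- *(a) almost surely, $R(X,Y)=0$ and $\|y-Y\|\le R(X,y)$ for all $y\in E$;*
- *(b) for each $y\in\mathcal B(y_0,r)$, the map $M\mapsto R(M,y)$ is $\lambda$-Lipschitz;*
- *(c) either $R(X,y_0)\le r$ almost surely, or $\mathbb E[R(X,y_0)]\le r/2$.*

*Then $(sX,Y)\propto\mathcal E_q(s+\lambda)$ for every $s\ge0$.*

*Proof.* Fix a 1-Lipschitz $f$ and set

$$Z=f(sX,Y),\qquad \rho=R(X,y_0),\qquad g(M)=\inf_{y\in\mathcal B(y_0,r)}\{f(sM,y)+R(M,y)\}.$$

As in Section 3.1, the function $g$ is $(s+\lambda)$-Lipschitz and $g(X)\ge Z$, with equality when $\rho\le r$. This settles the first case of (c).

In the second case, the term $y=y_0$ gives $g(X)\le Z+2\rho$. Moreover, $\rho>r$ implies $\rho\le2(\rho-\mathbb E[\rho])$. Thus, almost surely,

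$$0\le g(X)-Z\le4\,|\rho-\mathbb E[\rho]|.$$

Let $C,c$ be the concentration constants of $X$, and put $m=\int_0^\infty Ce^{-cu^q}du$. Since $\rho$ is a $\lambda$-Lipschitz function of $X$, we have $\mathbb E|\rho-\mathbb E[\rho]|\le\lambda m$. Therefore

$$|Z-\mathbb E[Z]|\le|g(X)-\mathbb E[g(X)]|+4|\rho-\mathbb E[\rho]|+4\lambda m.$$

For $u\ge m$, the concentration of $g(X)$ and of $\rho$ gives

$$\mathbb P\big(|Z-\mathbb E[Z]|\ge9(s+\lambda)u\big)\le2Ce^{-cu^q}.$$

For $u<m$, the same inequality is trivial once $2C$ is replaced by $e^{cm^q}$. ∎

**Corollary 2.** *In Theorem 1, suppose that $X\propto\mathcal E_q$ and replace (ii) by $\mathbb E\|\nabla\Phi_X(y_0)\|\le\delta/2$. Then*

$$\big(\tfrac\sigma\kappa X,Y\big)\propto\mathcal E_q\Big(\frac{\sigma+L}{\kappa}\Big).$$

*Proof.* Inequality (5) used only (i). Apply Proposition 1 with $R(M,y)=\|\nabla\Phi_M(y)\|/\kappa$, $r=\delta/\kappa$, $\lambda=L/\kappa$ and $s=\sigma/\kappa$. ∎

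In the setting of Louart's Corollary 3, one can take $q=2$, a constant $\delta$, and $\sigma,L=O(1/\sqrt p)$. We recover that result without its additional subexponential term.

### 3.3. Contractive fixed point equations

The fixed point theorem on which the original proof rests (Louart, 2020, Theorem 5) follows in the same way.

**Corollary 3.** *Let $E$ be a Banach space, $y_0\in E$, $\varepsilon\in(0,1)$ and $\sigma,\tau>0$. Let $\Psi:E\to E$ be a random $(1-\varepsilon)$-Lipschitz map with $\|y_0-\Psi(y_0)\|\le\tau$. Suppose that $\Psi\propto\mathcal E_q(\sigma)$ for the seminorm $\sup_{y\in\mathcal B(y_0,\tau/\varepsilon)}\|\psi(y)\|$. Then the fixed point $Y$ of $\Psi$ satisfies $Y\propto\mathcal E_q(\sigma/\varepsilon)$.*

*Proof.* Banach's theorem gives a unique fixed point. Let $\mathcal X$ be the space of Lipschitz maps from $E$ to $E$, with the above seminorm divided by $\sigma$. For every $y\in E$,

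$$\|y-Y\|\le\|y-\Psi(y)\|+(1-\varepsilon)\|y-Y\|.$$

Hence Proposition 1 applies with $X=\Psi$, $R(\psi,y)=\|y-\psi(y)\|/\varepsilon$, $r=\tau/\varepsilon$, $\lambda=\sigma/\varepsilon$ and $s=0$. ∎

## 4. Fixed point equation built on data $x_1,\dots,x_n$

We now prove Corollary 1. For $z\in\mathbb R^n$, write $h'(z)=(h_i'(z_i))_{1\le i\le n}$. The minimizer of (1) satisfies

$$Y=-\frac1{\kappa n}Xh'(X^TY). \tag{7}$$

The gradient of (1) need not be globally Lipschitz in the data. We therefore treat $X^Ty$ as a separate variable $z$ and use the residual

$$R(M,y)\equiv\inf_{z\in\mathbb R^n}\Big\{\Big\|y+\frac1{\kappa n}Mh'(z)\Big\|+\frac12\sqrt{\frac b{\kappa n}}\,\|M^Ty-z\|\Big\}.$$

*Proof of Corollary 1.* We check the hypotheses of Proposition 1 with

$$y_0=0,\qquad r=\frac{2a}\kappa\Big(K+\sqrt{\frac{Cp}{cn}}\Big)=O(1).$$

*Hypothesis (a).* The choice $z=X^TY$ and (7) give $R(X,Y)=0$. For arbitrary $y$ and $z$, put

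$$e=y+\frac1{\kappa n}Xh'(z),\qquad d=X^Ty-z,\qquad w=h'(z)-h'(X^TY).$$

Each $h_i'$ is nondecreasing and $b$-Lipschitz, so $\langle w,z-X^TY\rangle\ge\|w\|^2/b$. Consequently,

$$\langle w,X^T(y-Y)\rangle\ge\frac{\|w\|^2}b-\|w\|\,\|d\|\ge-\frac b4\|d\|^2.$$

By (7), $e=y-Y+\frac1{\kappa n}Xw$. Taking the scalar product with $y-Y$ gives

$$\|y-Y\|^2\le\|e\|\,\|y-Y\|+\frac b{4\kappa n}\|d\|^2.$$

For nonnegative numbers, $u^2\le Au+B^2$ implies $u\le A+B$. Hence

$$\|y-Y\|\le\|e\|+\frac12\sqrt{\frac b{\kappa n}}\,\|d\|.$$

Taking the infimum over $z$ gives $\|y-Y\|\le R(X,y)$.

*Hypothesis (b).* We have $\|h'(z)\|\le a\sqrt n$ for every $z$. By Lemma 1, for $\|y\|\le r$ the map $M\mapsto R(M,y)$ is Lipschitz with constant

$$\lambda=\frac1{\sqrt n}\Big(\frac a\kappa+\frac r2\sqrt{\frac b\kappa}\Big)=O\Big(\frac1{\sqrt n}\Big).$$

*Hypothesis (c).* Let $v=h'(0)$. The choice $z=0$ gives $R(X,0)\le\|Xv\|/(\kappa n)$. The mean of $Xv$ has norm at most $naK$. Each of the $p$ coordinates of $Xv$ is an $a\sqrt n$-Lipschitz function of $X$, so its variance is at most

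$$a^2n\int_0^\infty2tCe^{-ct^2}\,dt=\frac{a^2nC}{c}.$$

Thus $\mathbb E\|Xv\|\le naK+a\sqrt{npC/c}$, and $\mathbb E[R(X,0)]\le r/2$.

Proposition 1 with $s=0$ now gives $Y\propto\mathcal E_2(1/\sqrt n)$. ∎
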